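# Learning Read-Once Formulas and Switch Networks with a Nearly Linear Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Read-once formulas and two-terminal switch networks were among the first classes shown to be exactly learnable from queries. Both have descriptions of $O(n\log n)$ bits. Yet the classical algorithms use $O(n^3)$ membership and equivalence queries for read-once formulas, and $O(n^2)$ membership queries for networks. We show that the query complexity of read-once formulas, with negations and with read-once hypotheses, is $\Theta(n\log n)$, and that $O(n\log^4 n)$ queries suffice in deterministic polynomial time. We also learn every undirected switch network in polynomial time from an expected $n\log^{O(1)}n$ membership queries, which is optimal up to logarithmic factors. Both algorithms encode the target as a layered graph whose edges can be tested by flipping a chain of variables.

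**Keywords:** exact learning, membership queries, read-once formulas, switch networks

## 1. Introduction

Many systems are built from components that each appear once, such as the inputs of a fault tree or the switches of a circuit. An experimenter who cannot see the wiring can still set the components and watch the output. The basic measure of difficulty is the number of experiments needed to recover the system.

We study two classical forms of this problem. Angluin, Hellerstein and Karpinski (1993) learn read-once formulas over AND, OR and NOT with $O(n^3)$ membership queries and $O(n)$ equivalence queries. Raghavan and Schach (1990) learn an arbitrary network of $n$ switches with $O(n^2)$ membership queries. To our knowledge these are the best published bounds, while the lower bound in both cases is $\Omega(n\log n)$.

The obvious approach is to keep an exact description of part of the target and extend it one variable at a time. However, a single extension can be expensive. Suppose that the known part is $x_1\vee\dots\vee x_m$, and that a new variable $z$ turns out to disable $x_1$ and one other variable. Finding that other variable takes $\Omega(m)$ membership queries. Networks pose a further difficulty: their natural description, the incidence between tree edges and fundamental cycles, can have $\Omega(n^2)$ nonzero entries.

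For formulas, we give up exactness at intermediate stages. We determine only the layer of each variable and one variable that it blocks. All other relations are left to an online predictor, and each counterexample is converted into a correction by a few binary searches. For networks, we repeatedly change the spanning tree so that the entries still to be found are sparse.

**Contributions.**

1. **Optimal query complexity for read-once formulas.** The total number of membership and equivalence queries required is $\Theta(n\log n)$. The upper bound uses only read-once hypotheses, with unrestricted computation (Theorem 4).
2. **A nearly optimal efficient learner.** In deterministic polynomial time, $O(n\log^4 n)$ queries suffice (Theorem 4).
3. **Nearly optimal learning of all switch networks.** A zero-error polynomial-time algorithm uses $O(n\log^4 n\,(\log\log n)^2)$ membership queries in expectation, with no restriction on the graph (Theorem 9).

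## 2. Related Work

**Read-once formulas.** Valiant (1984) learned this class with strong oracles. Angluin et al. (1993) gave the bound above, an $O(n^2)$ bound for monotone formulas, and proofs that neither query type alone suffices in general. Bshouty et al. (1995) extended the gate set. Chistikov (2012) obtained $O(n\log^2 n)$ queries using additional oracles that report on the relevance of variables. Balkanski et al. (2022) learn monotone read-once DNF with nearly linearly many queries in few rounds. We use the standard oracles and allow any depth and unknown signs. Our way of finding new variables and their signs follows Angluin et al. (1993) and Blum et al. (1995).

**Networks and matroid ports.** Monotone read-once formulas are the series–parallel switch networks. Coullard and Hellerstein (1996) extended polynomial learnability from networks to ports of binary matroids, and we adopt their matroid viewpoint. To obtain sparsity we use low-stretch spanning trees (Abraham and Neiman, 2019) and the equivalence of stretch and congestion (Räcke, 2008; Andersen and Feige, 2009). Our sampling analysis is a leave-one-out argument in the style of Clarkson (1995).

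**Online prediction.** Our efficient learner uses matrix exponentiated gradient (Tsuda et al., 2005), as applied to matrix prediction by Hazan et al. (2012) and Herbster et al. (2016). Our query-optimal learner uses halving (Littlestone, 1988), which Hegedüs (1995) and Hellerstein et al. (1996) combined with membership queries. Those general methods pay for a whole certificate per halving step. We pay a constant number of queries, amortized.

## 3. Problem Setup

### 3.1 Target Classes

A *read-once formula* on $n$ variables is a constant, or a tree of binary AND and OR gates whose leaves are literals of distinct variables. Not every variable need appear.

A *switch network* is an undirected multigraph with distinct terminals $s,t$ and a set $E$ of $n$ labelled edges. For $S\subseteq E$ it has value $f(S)=1$ exactly when $S$ contains an $s$–$t$ path. The learner knows only the labels.

### 3.2 Queries and Learning Objective

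A *membership query* returns the value of the target $f$ at a chosen input. An *equivalence query* submits a hypothesis, and receives either confirmation or an adversarially chosen counterexample. The learner must output a member of the target class that computes $f$. For networks we use membership queries only.

### 3.3 Search Primitives

A *bisection* takes a sequence of at most $n+1$ inputs whose first and last values are $b$ and $1-b$. It returns two consecutive inputs with values $b$ and $1-b$. Binary search does this with $O(\log n)$ queries.

Let $\varphi$ be a monotone predicate on subsets of a list $W$, evaluated by one query, with $\varphi(W)=1$. A minimal $Z$ with $\varphi(Z)=1$ can be found with $|Z|$ bisections and $|Z|+1$ further queries. Start with $Z=\emptyset$. While $\varphi(Z)=0$, find the shortest prefix of $W$ whose union with $Z$ satisfies $\varphi$. Move its last element into $Z$, and keep only the earlier elements in $W$.

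## 4. Method for Read-Once Formulas

We first represent a formula by a layered graph. We then show how a counterexample corrects that graph, and give the algorithm and its guarantees. A constant target is identified by the first equivalence query, so assume that $f$ is not constant.

### 4.1 The Blocking Graph

Fix a *base* assignment $\beta$. For a node $v$ of the formula and a set $Q$ of variables, let $v[Q]=1$ if flipping $Q$ in $\beta$ changes the value of $v$, and $v[Q]=0$ otherwise. Write $f[Q]$ for this quantity at the root.

A child is *controlling* if its value at $\beta$ is 0 under an AND gate or 1 under an OR gate. A gate $v$ with children $a,c$ has one of three types:

$$
v[Q]=\begin{cases}
a[Q]\vee c[Q] & \text{neither child is controlling (union)},\\
a[Q]\wedge\neg c[Q] & \text{only } a \text{ is controlling (blocking)},\\
a[Q]\wedge c[Q] & \text{both are controlling (joint)}.
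\end{cases}
$$

In the second case $c$ is a *blocking child*. The *layer* $\ell(v)$ is one plus the number of blocking children among $v$ and its ancestors.

The display gives a **parity rule**: $v[\cdot]$ is nondecreasing in the variables whose layer has the parity of $\ell(v)$, and nonincreasing in the others. Since $v[\emptyset]=0$, flipping variables of one parity cannot change a node of the other parity.

The learner maintains a set $K$ of variables with the following invariant.

> **(I1)** No joint gate has a variable of $K$ below it.

A *hidden subtree* is a maximal subtree containing no variable of $K$. The *units* are the variables of $K$ and the hidden subtrees. By (I1), every gate above the units is a union gate or a blocking gate. Let $\mathrm{top}(v)$ be the set of units at or below $v$ that lie in layer $\ell(v)$.

The *blocking graph* $G$ has the units as vertices, together with a vertex $r$ in layer 0. It has an arc from $r$ to every unit in layer 1. For each blocking gate above the units, it has all arcs from $\mathrm{top}(a)$ to $\mathrm{top}(c)$. Every arc goes from one layer to the next.

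Given $Q$, a unit $u$ is *flipped* if $u[Q]=1$, and $r$ is always flipped. A vertex is *alive* if it is flipped and has no alive out-neighbor. This is the usual kernel of an acyclic graph, evaluated from the last layer upward.

**Lemma 1 (Representation).** *We have $f[Q]=1$ if and only if $r$ is not alive. Moreover, the in-neighborhoods $D(\cdot)$ in $G$ satisfy:*

* **(C1)** *Any two sets $D(y),D(y')$ are nested or disjoint.*
* **(C2)** *If $x,x'\in D(y)$, then $D(x)=D(x')$.*

*Proof.* We show by induction that $v[Q]=1$ exactly when some unit of $\mathrm{top}(v)$ is alive in the graph built from the subtree of $v$. This is immediate for units and union gates. At a blocking gate, $\mathrm{top}(v)=\mathrm{top}(a)$, and statuses below $c$ are unaffected by the new arcs. If a unit of $\mathrm{top}(c)$ is alive, then no unit of $\mathrm{top}(a)$ is. Otherwise no status changes. The claim at the root gives the first statement.

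If $y$ is in layer 1, then $D(y)=\{r\}$. Otherwise $D(y)=\mathrm{top}(a)$, where $a$ is the sibling of the lowest blocking child among $y$ and its ancestors. Two intersecting top sets come from nested subtrees whose roots have the same layer, which gives (C1). All units of $\mathrm{top}(a)$ have the same lowest blocking child, or none, which gives (C2). ∎

The learner also maintains a second invariant.

> **(I2)** For each $x\in K$, it knows $\ell(x)$ and a *parent* $p(x)\in K\cup\{r\}$ with an arc $p(x)\to x$.

The *chain* of $x$ is $x,p(x),\dots,r$, and $\mathrm{ch}(x)$ is its set of variables. When only the chain is flipped, statuses alternate along it, so $f[\mathrm{ch}(x)]=\ell(x)\bmod 2$. For any $Z\subseteq K$ in layer $\ell(x)+1$, Lemma 1 gives

$$
f[\mathrm{ch}(x)\cup Z]\ne f[\mathrm{ch}(x)]\iff x\text{ has an arc into }Z. \tag{1}
$$

In particular, one query tests any arc between known variables.

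### 4.2 Hypotheses and Counterexamples

A *candidate* $\hat G$ is a graph on $K\cup\{r\}$ whose arcs go from each layer to the next and include all parent arcs. It defines $h[Q]=1$ if $r$ is not alive in $\hat G$, and $h[Q]=0$ otherwise. The associated hypothesis takes the value $f(\beta)\oplus h[Q]$ at the input $\beta\oplus Q$.

Conditions (C1) and (C2) are familiar from distance-hereditary graphs (Bandelt and Mulder, 1986). The next proof uses the pendant and twin reductions of that theory.

**Lemma 2 (Proper hypotheses).** *If a candidate satisfies (C1) and (C2), a read-once formula for its hypothesis can be built in polynomial time.*

*Proof.* We use induction over layered graphs that satisfy (C1) and (C2) and in which every variable has an in-neighbor. If all variables are in layer 1, then $h$ is their OR, or the constant 0 if there are none. Otherwise choose $y$ in the last layer with $|D(y)|$ smallest.

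If $D(y)=\{x\}$, delete $y$, recurse, and substitute $x\wedge\neg y$ for $x$.

If $D(y)$ contains distinct $x,x'$, they have the same in-neighbors by (C2). They also have the same out-neighbors, because any $D(y')$ meeting $D(y)$ contains it by (C1) and minimality. Delete $x'$, recurse, and substitute $x\vee x'$ for $x$.

Finally, replace each flip indicator by the corresponding literal, and negate the formula if $f(\beta)=1$. ∎

The learner keeps one more set $P\supseteq K$, consisting of variables whose layer parity is known. The following lemma is the central step.

**Lemma 3 (Progress from a counterexample).** *Given a candidate $\hat G$ and a set $Q$ with $h[Q]\ne f[Q]$, the learner can achieve one of the following.*

1. *It finds a pair of variables in $K$ on which $\hat G$ and $G$ disagree, leaving $\beta$ and $K$ unchanged.*
2. *It enlarges $K$ and updates $\beta$. This preserves (I1), (I2), the value $f(\beta)$, and all layers and arcs among the old variables of $K$.*

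*The cost is $O(1+d)$ bisections and further queries, where $d$ is the increase in $|K|+|P|$.*

The proof is in Appendix A.

### 4.3 Reconstruction Algorithm

The algorithm uses a *predictor* that guesses whether each pair of variables in consecutive layers is an arc. The predictor is told about its mistakes.

**Algorithm 1: Formula Reconstruction**

1. Set $K=P=\emptyset$, choose any $\beta$, and query $f(\beta)$.
2. Form $\hat G$ from the parent arcs and the predicted arcs.
3. If $\hat G$ violates (C1) or (C2), test the at most six pairs witnessing a violation using (1). Report a wrong pair to the predictor and return to step 2.
4. Submit the formula of Lemma 2 as an equivalence query. If it is accepted, output it.
5. Apply Lemma 3 to the counterexample. Report the wrong pair, if one is found, and return to step 2.

Step 3 always finds a wrong pair, since the true graph on $K\cup\{r\}$ satisfies both conditions.

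### 4.4 Theoretical Guarantees

**Theorem 4 (Read-once formulas).**

* **(a)** *Read-once formulas can be learned in deterministic polynomial time with $O(n\log^4 n)$ membership queries and $O(n\log^3 n)$ equivalence queries.*
* **(b)** *With unrestricted computation, $O(n\log n)$ queries in total suffice.*
* **(c)** *Every deterministic learner needs $\Omega(n\log n)$ queries in total, even with arbitrary hypotheses.*

*In (a) and (b), every hypothesis is a read-once formula.*

The proof is in Appendix B. Condition (C1) makes the arc matrix easy to predict, which gives (a). For (b), a majority vote both predicts the arcs and guesses the result of each bisection.

## 5. Method for Switch Networks

We again test edges of a layered graph through chains. There are no counterexamples now, so the learner must find every edge itself.

### 5.1 Testing the Fundamental Graph

Assume $f(E)=1$, since otherwise $f\equiv0$. Add an edge $r=st$, and let $M$ be the cycle matroid on $E\cup\{r\}$. The *port* of an element $q$ in a matroid maps a set $S$ to 1 if $S$ spans $q$, and to 0 otherwise. Thus $f$ is the port of $r$.

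For a basis $B$, the bipartite *fundamental graph* $\Gamma_B$ joins $y\notin B$ to the elements of $B$ on its fundamental circuit. We use the following standard facts (Oxley, 2011).

* Let $M_B[A]$ be obtained by contracting $B\setminus A$ and deleting all other elements outside $A$. It has basis $B\cap A$ and fundamental graph $\Gamma_B[A]$.
* The components of $\Gamma_B$ are those of $M$, and $f$ depends only on the component of $r$.
* The dual matroid, with the complementary basis, has the same fundamental graph.
* A binary matroid is determined by a basis and its fundamental graph.

A graph realizing a given binary representation of a graphic matroid can be found in polynomial time (Bixby and Wagner, 1988). It therefore suffices to learn a basis and its fundamental graph on the component of $r$.

**Lemma 5 (Moving the port).** *Let $r\notin B$, and let $r=q_0,\dots,q_j$ be an induced path in $\Gamma_B$. Let $Z$ be disjoint from the path and have no neighbor among $q_0,\dots,q_{j-1}$. Then*

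$$
S\;\mapsto\; f\big(((B\triangle\{q_1,\dots,q_j\})\setminus Z)\cup S\big),\qquad S\subseteq Z,
$$

*is the port of $q_j$ in $M_B[Z\cup\{q_j\}]$.*

*Proof.* Put $M_i=M_B[Z\cup\{q_i,\dots,q_j\}]$ and $S_i=S\cup\{q_k: k>i,\ k\text{ even}\}$. The displayed value is the port of $q_0$ in $M_0$ at $S_0$. We show that increasing the index preserves this value. In $M_i$, the only neighbor of $q_i$ is $q_{i+1}$.

If $i$ is even, these two elements are parallel. Also $S_i=S_{i+1}$ and $M_{i+1}=M_i\setminus q_i$, so the value is preserved.

If $i$ is odd, they form a cocircuit, so every circuit contains both or neither. Hence $S_i=S_{i+1}\cup\{q_{i+1}\}$ spans $q_i$ exactly when $S_{i+1}\cup\{q_i\}$ spans $q_{i+1}$. The latter says that $S_{i+1}$ spans $q_{i+1}$ in $M_i/q_i=M_{i+1}$. ∎

If $Z$ lies on the side of $\Gamma_B$ opposite to $q_j$, this gives a one-query **neighbor test**. For $q_j\notin B$, the value at $S=\emptyset$ is 0 exactly when $q_j$ has a neighbor in $Z$. For $q_j\in B$, the value at $S=Z$ is 1 exactly in that case. All $k$ neighbors in $Z$ can thus be listed with $O(1+k\log n)$ queries.

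### 5.2 Finding a Basis and Its Layers

**Lemma 6 (Layers).** *With $O(n\log n)$ queries, one can find the component of $r$, a basis $B$ of it with $r\notin B$, and the breadth-first layers $L_0=\{r\},L_1,\dots$ of $\Gamma_B$.*

*Proof.* Maintain included, excluded and unassigned sets, initially $I=\emptyset$, $X=\{r\}$ and $U=E$. A basis is *admissible* if it contains $I$ and avoids $X$. One exists initially because $f(E)=1$.

Process the assigned elements in first-in, first-out order. Processing $q$ assigns some elements of $U$ as its children. We maintain two properties. First, an admissible basis exists. Second, for every admissible basis, the neighbors of a processed $q$ among the elements unassigned just before its processing are exactly its children.

When $q$ is processed, its ancestor path $q_0,\dots,q_j=q$ is therefore induced, and its proper ancestors have no neighbor in $U$. By Lemma 5, the function
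$$g(S)=f\big((I\triangle\{q_1,\dots,q_j\})\cup S\big),\qquad S\subseteq U,$$
is the port of $q$ in the minor $N$ obtained by contracting $I\setminus\{q\}$ and deleting $X\setminus\{q\}$.

* If $q\in X$, then $U$ spans $N$. Find a minimal $S$ with $g(S)=1$ and move it to $I$. The set $S\cup\{q\}$ is a circuit of $N$. So $S$ extends to a basis of $N$ inside $U$, and for every such basis this is the fundamental circuit of $q$.
* If $q\in I$, then $g(\emptyset)=0$. Find a minimal $T$ with $g(U\setminus T)=0$ and move it to $X$. The set $T\cup\{q\}$ is a cocircuit of $N$. So some basis of $N$ contains $q$ and avoids $T$, and for every such basis this is the fundamental cocircuit of $q$.

The moved elements are the children of $q$, and both properties are preserved. At termination no edge leaves the assigned set, so it is the component of $r$, with basis $I$. The process is a breadth-first search of its fundamental graph. Each element costs $O(1)$ queries when processed and $O(\log n)$ when assigned. ∎

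From now on, switches outside this component stay off, and $M$ denotes its restriction to the component.

### 5.3 Reconstruction Algorithm

We learn the edges between $R=L_i$ and $C=L_{i+1}$ for $i=1,2,\dots$ in turn. Let $M'$ be $M_B[L_0\cup\dots\cup L_{i+1}]$ if $i$ is odd, and its dual if $i$ is even. In $M'$, the set $R$ is part of the distinguished basis and spans $C$.

Let $N$ be the restriction of $M'$ to $R\cup C$. It is loopless, and graphic or cographic. View its elements as vectors over $\mathrm{GF}(2)$. For a basis $R'$ of $N$, let $\mathrm{supp}(y,R')$ be the subset of $R'$ that sums to $y$. We call $y\in C$ *solved* once $\mathrm{supp}(y,R)$ is known.

**Lemma 7 (Solving a batch).** *Let $C'\subseteq C$ be solved, and let $R'\subseteq R\cup C'$ be a basis of $N$. Any $Y\subseteq C\setminus C'$ can be solved with*
$$O\Big(|R|+\log n\sum_{y\in Y}|\mathrm{supp}(y,R')|\Big)$$
*queries.*

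*Proof.* Exchanging $R$ for $R'$ gives a basis $B'=B\triangle R\triangle R'$ of $M$ that avoids $r$. Let $K=L_0\cup\dots\cup L_i\cup C'$. The minor $M_B[K]=M_{B'}[K]$ is known and connected, so $\Gamma_{B'}[K]$ is computable and connected. The neighbors of $y\in Y$ in $\Gamma_{B'}[K\cup Y]$ form the nonempty set $\mathrm{supp}(y,R')$. Thus only pairs in $R'\times Y$ are unknown.

Run breadth-first search from $r$ in $\Gamma_{B'}[K\cup Y]$. When a vertex at distance $j$ is processed, its search path is induced. Vertices at distance greater than $j$ have no neighbor earlier on that path. The neighbor test therefore lists its unknown neighbors in the next level.

Only vertices of $R'\cup Y$ require queries, and each unknown edge is found once. Since the elements of $R'$ are known in terms of $R$, this solves $Y$. ∎

To choose $R'$, we use a known result on spanning trees. The *stretch* of an edge is the number of tree edges on the path between its endpoints. The *congestion* of a tree edge is the total capacity across its fundamental cut divided by its own capacity. It is zero for other edges.

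**Fact** (Abraham and Neiman, 2019, combined with Andersen and Feige, 2009, Theorem 6 and Section 4.5). *For a connected graph with at most $n$ edges, one can sample in polynomial time a spanning tree in which every edge has expected stretch $O(\log n\log\log n)$. For any positive capacities, the same holds with congestion in place of stretch.*

**Lemma 8 (Sparse bases).** *There is $\alpha=O(\log n\log\log n)$ with the following property. Given a binary representation of a loopless graphic or cographic matroid on at most $n$ elements, one can sample in polynomial time a basis $R'$ with $\mathbb E|\mathrm{supp}(e,R')|\le\alpha$ for every element $e$.*

*Proof.* Realize the matroid or its dual as a graph, and treat each component separately. In the graphic case, support size is stretch, and parallel edges have equal stretch.

In the cographic case, take the complement of a spanning forest as the basis. The support of a forest edge consists of the other edges in its fundamental cut. Merge parallel edges into one edge whose capacity is their number. Sample a low-congestion tree, and choose a uniformly random copy of each tree edge. The expected support size of each copy is then at most one plus the expected congestion of the merged edge. ∎

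**Algorithm 2: Network Reconstruction**

1. Find $B$ and its layers by Lemma 6.
2. For each $i\ge1$, order $C=L_{i+1}$ uniformly at random and divide it into batches of sizes $1,2,4,\dots$, the last possibly smaller.
3. Take the layers and their batches in order. For each batch, sample $R'$ by applying Lemma 8 to the known matroid on $R\cup C'$. Solve the batch by Lemma 7.
4. Realize $M$ as a graph and remove $r$, whose endpoints become the terminals. Add the irrelevant switches as loops.

### 5.4 Theoretical Guarantees

**Theorem 9 (Switch networks).** *Algorithm 2 runs in polynomial time and always outputs a network computing $f$. Its expected number of membership queries is $O(n\log^4 n\,(\log\log n)^2)$. Every zero-error learner needs $\Omega(n\log n)$ membership queries in expectation on some network.*

The proof is in Appendix C. The point is that a basis chosen from the solved elements is also sparse for the next batch, which has not yet been examined.

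## 6. Discussion and Limitations

**Remaining logarithmic factors.** The $\Theta(n\log n)$ bound for formulas concerns queries alone, and the learner attaining it takes exponential time. Our polynomial-time bounds are optimal only up to polylogarithmic factors. Removing those factors remains open.

**Cost model.** We count the two query types equally. Our formula learners use more equivalence queries than the $O(n)$ of Angluin et al. (1993), by logarithmic factors. The bound of Raghavan and Schach (1990) also counts individual switch movements. We reduce the number of observations, and one observation may follow many movements.

**Larger classes.** Our formula learner needs the target to be monotone or antitone in each variable, which excludes XOR gates. Our network learner uses matroid duality and does not cover directed networks.

## References

- I. Abraham and O. Neiman. Using petal-decompositions to build a low stretch spanning tree. *SIAM J. Comput.*, 2019.
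- R. Andersen and U. Feige. Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631, 2009.
- D. Angluin, L. Hellerstein and M. Karpinski. Learning read-once formulas with queries. *JACM*, 1993.
- E. Balkanski, O. Hanguir and S. Wang. Learning low degree hypergraphs. *COLT*, 2022.
- H.-J. Bandelt and H. M. Mulder. Distance-hereditary graphs. *J. Combin. Theory B*, 1986.
- R. Bixby and D. Wagner. An almost linear-time algorithm for graph realization. *Math. Oper. Res.*, 1988.
- A. Blum, L. Hellerstein and N. Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. *JCSS*, 1995.
- N. Bshouty, T. Hancock and L. Hellerstein. Learning Boolean read-once formulas over generalized bases. *JCSS*, 1995.
- D. Chistikov. Using relevance queries for identification of read-once functions. 2012.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
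- C. Coullard and L. Hellerstein. Independence and port oracles for matroids, with an application to computational learning theory. *Combinatorica*, 1996.
- E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.
- T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins. How many queries are needed to learn? *JACM*, 1996.
- M. Herbster, S. Pasteris and M. Pontil. Mistake bounds for binary matrix completion. *NeurIPS*, 2016.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- W. Maass and G. Turán. Lower bound methods and separation results for on-line learning models. *Machine Learning*, 1992.
- J. Oxley. *Matroid Theory*, second edition. Oxford University Press, 2011.
- H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.
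- V. Raghavan and S. Schach. Learning switch configurations. *COLT*, 1990.
- K. Tsuda, G. Rätsch and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.
- L. Valiant. A theory of the learnable. *CACM*, 1984.

## Appendix A. Proof of Lemma 3 (Progress from a Counterexample)

**Step 1: Learn the necessary parities.** While $f[Q\cap P]\ne f[Q]$, bisect along a sequence from $Q\cap P$ to $Q$ that adds one variable at a time. This finds a variable outside $P$ whose flip changes $f$. The direction of the change reveals its layer parity, so add it to $P$. When the loop ends, replace $Q$ by $Q\cap P$. It remains a counterexample because $h$ depends only on $K$.

**Step 2: Isolate one vertex.** Let $b=h[Q]$. Call layers of parity $b$ *defending* and the others *attacking*, and use the same words for their vertices and variables. By the parity rule, adding a defending variable cannot change $f[\cdot]$ from $b$ to $1-b$.

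Using the statuses of $\hat G$ under $Q$, define three sets.

* $X$ consists of the alive defending variables in $Q\cap K$.
* $Y$ consists of the attacking variables in $Q\cap K$ that are not alive. For each $y\in Y$, choose $w(y)\in X$ with an arc $y\to w(y)$ in $\hat G$.
* $A$ consists of all other attacking variables in $Q$.

Only defending variables have been omitted, so $f[A\cup X\cup Y]\ne b$. We will find either a wrong pair or a vertex $x$ with this property:

> **(∗)** $x$ is defending and alive in $\hat G$, and has an arc in $G$ to a unit flipped by $A$.

List $X$ by nondecreasing layer. Directly after each member, insert all $y\in Y$ for which it is $w(y)$. Let $Q_t$ be $A$ together with the first $t$ listed elements. Let $x_0=r$ if $b=0$. If $b=1$, let $x_0$ be the first listed element, which lies in layer 1 because $h[Q]=1$.

Query $f[Q_b]$. If it differs from $b$, then $x_0$ is flipped but not alive in $G$ under $Q_b$. So $x_0$ satisfies (∗).

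Otherwise bisect to find $t>b$ with $f[Q_{t-1}]=b\ne f[Q_t]$. The added element cannot be defending, so it is some $y\in Y$. Put $x=w(y)$ and test the arc $y\to x$ by (1). If it is absent, we have a wrong pair.

Suppose it is present. The vertex $y$ is alive in $G$ under $Q_t$, since adding a vertex that is not alive changes no status. Hence $x$ is flipped but not alive, and has a flipped out-neighbor in layer $\ell(x)+1$. All listed elements of $Q_t$ have layer at most $\ell(x)$. That out-neighbor is therefore flipped by $A$, which proves (∗).

**Step 3: Look for a missing arc.** The members of $A\cap K$ are alive in $\hat G$, as is $x$. So $\hat G$ has no arc from $x$ to them. Apply (1) to those in layer $\ell(x)+1$. If there is an arc, one bisection finds a wrong pair. Otherwise, by (∗), $x$ has an arc to a hidden subtree flipped by $W=A\setminus K$.

**Step 4: Isolate one hidden subtree.** Call a hidden subtree *effective for $x$* if it has an arc from a defending vertex of the chain of $x$, and no arc to a vertex of that chain. We claim that for $Z\subseteq W$,

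$$
f[\mathrm{ch}(x)\cup Z]\ne b\iff Z\text{ flips a subtree that is effective for }x. \tag{2}
$$

By the parity rule, every flipped hidden subtree is attacking. So the only flipped defending vertices are on the chain.

Suppose no effective subtree is flipped. Then $x$ is alive. Moving upward, every defending chain vertex is alive, because each of its flipped out-neighbors has an arc to the alive chain vertex two layers below it. The value is therefore $b$.

Suppose instead that an effective subtree is flipped, with an arc from the chain vertex $x'$. That subtree is alive, so $x'$ is not. The parent of $x'$, if it has one, is then alive, and statuses alternate up to $r$. The value is therefore $1-b$. This proves (2).

The subtree from Step 3 is effective, since the chain ends at $x$. So we can find a minimal $Z\subseteq W$ satisfying the monotone condition (2). This $Z$ lies in a single effective subtree $H$ and is a minimal set flipping $H$.

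Let $x'$ be the chain vertex with an arc to $H$. Equation (2) also holds with $x$ replaced by any defending vertex $x''$ of its chain, and $H$ is effective for $x''$ exactly when $\ell(x'')\ge\ell(x')$. One query and at most one bisection therefore identify $x'$.

**Step 5: Update the base.** Choose $z\in Z$ and replace $\beta$ by $\beta'=\beta\oplus(Z\setminus\{z\})$. Add $Z$ to $K$. Set $p(z)=x'$, and set $p(z')=z$ for the other $z'\in Z$.

By minimality, $H$ has the same value at $\beta'$ and $\beta$. Thus $f(\beta')=f(\beta)$, and all gate types outside $H$ are unchanged. So are all layers and arcs among the old variables of $K$. The parities of variables still in $P\setminus K$ are unchanged too, since each is determined by the sign of its literal, its base bit, and $f(\beta)$.

It remains to check (I1) and (I2) inside $H$. Let $\gamma=\beta\oplus Z$. At $\gamma$, flipping any single variable of $Z$ changes $H$. So along the path from that variable to the root of $H$, every off-path child is noncontrolling. Passing from $\gamma$ to $\beta'$ changes the value of every node on the path of $z$ in $H$, and of no other node in $H$.

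On the path of $z$, the off-path children remain noncontrolling. That path thus has no joint gate, and no blocking child below the root of $H$. Hence $z$ has the layer of $H$ and inherits the arc from $x'$.

Now take $z'\ne z$ in $Z$, and let $v$ be the lowest common ancestor of $z$ and $z'$. Let $c$ be the child of $v$ containing $z'$. For the same reason as above, the path from $z'$ to $c$ has no joint gate, and $z'\in\mathrm{top}(c)$. Both children of $v$ were noncontrolling at $\gamma$, and only the child containing $z$ has changed. So $v$ is now a blocking gate with blocking child $c$, which gives the arc $z\to z'$. Both invariants hold.

Step 1 uses one bisection and one query per variable added to $P$. Step 4 uses the same per variable added to $K$. All other work takes $O(1)$ bisections and queries. ∎

## Appendix B. Proof of Theorem 4 (Read-Once Formulas)

Every round except the last either enlarges $K$ or reports a mistake. If the predictor makes $m$ mistakes, there are at most $m+n+1$ rounds. By Lemma 3, they use $O(m+n)$ bisections and further queries in total.

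**Part (a).** We use the predictor of Herbster et al. (2016), and repeat its analysis with slack for rounding. Put $\lambda=\lceil\log_2 n\rceil+1$ and $\eta=1/(16\lambda)$. For a pair $(x,y)$ of variables, let $e=(e_x+e_{n+y})/\sqrt2\in\mathbb R^{2n}$. Let $\sigma=1$ if the pair is an arc and $\sigma=-1$ otherwise. The predictor keeps

$$W=\exp\Big(\eta\sum_{\text{reported mistakes}}\sigma\,ee^{\top}\Big).$$

It computes $e^\top We$ to additive error $\eta$ and predicts an arc if the result exceeds 1.

Stop the run at any time. All reported labels agree with the current graph $G$, because arcs among known variables never change. By (C1), the variables can be ordered so that every set $D(y)\cap K$ is an interval. Give each $y\notin K$ the empty interval.

Let $u_x$ be the indicator vector of the $\lambda$ dyadic intervals containing $x$. Let $v_y$ indicate a partition of the interval of $y$ into at most $2\lambda$ dyadic intervals. Then $\langle(2u_x,1),(v_y,-1)\rangle=\sigma$, and the product of the two norms is at most $4\lambda$. Normalize these $2n$ vectors and let $W^*$ be their Gram matrix. It satisfies
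$$\operatorname{tr}W^*=2n,\qquad \sigma\, e^\top W^*e\ge\sigma+4\eta.$$

The matrix relative entropy
$$\Phi=\operatorname{tr}(W^*\ln W^*-W^*\ln W-W^*+W)$$
is nonnegative and starts at no more than $2n\ln(2n)$. By the Golden–Thompson inequality, a mistake decreases it by at least
$$\eta(\sigma+4\eta)-(\exp(\eta\sigma)-1)\,e^\top We.$$

If $\sigma=1$, then $e^\top We\le1+\eta$, and the decrease is at least $\eta(1+4\eta)-\eta(1+\eta)^2\ge\eta^2$. If $\sigma=-1$, then $e^\top We\ge1-\eta$, and the decrease is at least $\eta(4\eta-1)+\eta(1-\eta)^2\ge\eta^2$.

Hence $m\le2n\ln(2n)/\eta^2=O(n\log^3n)$. With binary search for bisections, the stated query bounds follow. The exponent defining $W$ is rational with polynomially bounded norm, so a truncated Taylor series gives the required accuracy in polynomial time.

**Part (b).** Let $\mathcal V$ be the set of read-once functions consistent with all membership answers so far. Initially $\log_2|\mathcal V|=O(n\log n)$.

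At the start of each round, predict each arc by the majority vote of $\mathcal V$ on its test input in (1). When a wrong pair is reported, query that input. At most half of the functions present at the start of the round survive. Hence $m=O(n\log n)$.

Implement a bisection as follows. Query its two endpoints. The current majority function now has values $b$ and $1-b$ there, so it has these values at some consecutive pair. Query that pair. If both predictions are correct, return it. Otherwise $\mathcal V$ has at least halved, and we repeat with the new majority.

Each bisection costs four queries, plus two per failed attempt. There are $O(n\log n)$ failed attempts in the entire run. The total number of queries is therefore $O(n\log n)$.

**Part (c).** This is the VC-dimension lower bound of Maass and Turán (1992), applied to an explicit family. Let $k=2^j$ be the largest power of two with $2k\le n$. Take variables $a_1,\dots,a_k$ and $c_u$ for $u\in\{0,1\}^j$. For each $\pi:[k]\to\{0,1\}^j$, define

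$$f_\pi=\bigvee_{u\in\pi([k])}\Big(c_u\wedge\bigvee_{i:\pi(i)=u}a_i\Big).$$

Set $a_i=1$, set the other $a$-variables to 0, and set $c_u=u_t$ for all $u$. The value of $f_\pi$ is then the $t$-th bit of $\pi(i)$. So these $2^d$ functions shatter $d=kj=\Omega(n\log n)$ inputs.

Suppose more than $2^{0.9d}$ of them remain consistent. The binary entropy of $1/4$ is less than $0.9$. By subadditivity of entropy, on some shattered input each label is taken by at least a quarter of the remaining functions.

An adversary answers an equivalence query with this input, labelled against the hypothesis. It answers a membership query by majority. Each query preserves at least a quarter of the functions, so at least $d/20$ queries are needed. ∎

## Appendix C. Proof of Theorem 9 (Switch Networks)

Correctness and polynomial running time follow from Lemmas 6–8. Randomness affects only the number of queries.

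Fix a layer pair $R,C$ and a batch preceded by $j$ solved elements $C'$. For $y$ in the batch, let $d(y)$ be the least number of elements of $R\cup C'$ that sum to $y$. Support size is subadditive under sums, so Lemma 8 gives

$$\mathbb E\big[\,|\mathrm{supp}(y,R')|\ \big|\ C',y\,\big]\le\alpha\,d(y). \tag{3}$$

Now condition on the set $J=C'\cup\{y\}$, in which $y$ is uniformly distributed. For $z\in J$, let $d_J(z)$ be the least number of other elements of $R\cup J$ that sum to $z$. Thus $d(y)=d_J(y)$. By Lemma 8, there is a basis $R^*\subseteq R\cup J$ with
$$\sum_{e\in R\cup J}|\mathrm{supp}(e,R^*)|\le\alpha(|R|+j+1).$$

If $z\in J\setminus R^*$, then $d_J(z)\le|\mathrm{supp}(z,R^*)|$.

The remaining elements of $J$ form $R^*\setminus R$. Since $R$ and $R^*$ are both bases, the coordinates of $R\setminus R^*$ on $R^*\setminus R$ form a nonsingular square matrix. A nonzero term of its determinant gives a bijection $\mu:R^*\setminus R\to R\setminus R^*$ with $z\in\mathrm{supp}(\mu(z),R^*)$. Solving this relation for $z$ shows that $d_J(z)\le|\mathrm{supp}(\mu(z),R^*)|$.

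The elements charged in these two cases are all distinct. Therefore

$$\mathbb E\,d(y)\le\frac{\alpha(|R|+j+1)}{j+1}. \tag{4}$$

The batch has at most $j+1$ elements. By (3), (4) and Lemma 7, its expected cost is $O(\alpha^2(|R|+j+1)\log n)$. There are $O(\log n)$ batches, and their values of $j+1$ sum to at most $2|C|$. The layer pair thus costs
$$O\big(\alpha^2(|R|\log^2n+|C|\log n)\big)$$
queries in expectation. Summing over layers and adding the cost of Lemma 6 gives
$$O(n\alpha^2\log^2n)=O\big(n\log^4n\,(\log\log n)^2\big).$$

For the lower bound, the $2^{\Omega(n\log n)}$ functions $f_\pi$ of Appendix B are computed by series–parallel networks. For any fixed random bits, a zero-error learner is a binary decision tree that sends them to distinct leaves. The average depth of those leaves is $\Omega(n\log n)$. Averaging over the random bits proves the claim. ∎
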